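\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\ban}{\mathrm{bandit}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Price of Gated Deployment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gated deployment, a new policy goes live only after an assumption-free test, such as an off-policy confidence sequence, shows that it is no worse than the current one. We ask what this costs over the lifetime of a learning system. The answer is the square root of \emph{churn}, the number of past decisions that an update would reverse. With full feedback, this determines the optimal gated regret, up to logarithmic factors, for every class of noisy environments in which the initial policy is suboptimal by a constant. With bandit feedback it gives lower and upper bounds, and these meet for the classical linear contextual bandit with a margin. There, gating raises the optimal regret from logarithmic to $\tilde\Theta(T^{1/5})$. We find the rate for every dimension and every margin exponent in $(0,2]$, and show that it cannot be attained without knowing the horizon.
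\end{abstract}

\section{Introduction}

A contextual bandit system is retrained many times, and each new policy might be worse than the one it replaces. Karampatziakis, Mineiro and Ramdas \cite{kmr} proposed \emph{gated deployment} as a safeguard. The candidate is held back while the current policy collects data. It is released once an off-policy confidence sequence (CS) for its advantage lies above zero. The gate is valid whether or not the model behind the candidate is correct.

The cost of a single gate is now well understood \cite{wang}. Its operator faces a larger question: if every update must be safe in this sense, how fast can the system still learn?

Consider a policy that thresholds one covariate, with the threshold fitted by a correct linear model. After $t$ rounds the threshold is accurate to $t^{-1/2}$, and the regret is logarithmic \cite{gz09,gz13}. Refitting changes the action for a fraction $t^{-1/2}$ of the contexts and gains about $t^{-1}$ in value. A gate that distrusts the model can only use the rounds in which the action changes, so its standard error is about $t^{-3/4}$. The updates are real improvements, but the gate cannot see them. We show that no learner avoids this problem, and we find the best response to it.

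We need some notation to state the results. There are $A\ge2$ actions. An \emph{environment} is a distribution of a context $x$ and a reward vector in $[0,1]^A$, with conditional means $f(x,a)$. Rounds are iid. A policy $h$ plays $a$ with probability $h(a;x)$. Its value and suboptimality are
\[
V(h)=\E_x\sum_a h(a;x)f(x,a),\qquad \rho(h)=\E_x\max_a f(x,a)-V(h).
\]
A learner deploys policies $h_1,\dots,h_T$, each chosen from earlier data, and has regret $\Reg_t=\sum_{s\le t}\rho(h_s)$. Under \emph{bandit feedback} it sees the reward of the action played. Under \emph{full feedback} it sees the whole vector. Two policies disagree on a fraction
\[
\dist(h,\pi)=\tfrac12\,\E_x\sum_a|h(a;x)-\pi(a;x)|
\]
of decisions. An update from $h$ to $\pi$ at time $t$ has \emph{churn} $t\cdot\dist(h,\pi)$. Our contributions are the following, where $\alpha$ is the permitted probability of ever getting worse.

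\begin{itemize}
\item We show that gated learning is equivalent to learning with low churn (Theorem~\ref{thm:main}). With full feedback, gated regret $Q$ is attainable on a model class if and only if an ordinary learner attains regret $Q$ with churn $Q^2/\ln(1/\alpha)$, up to logarithmic factors. The conversion into a gated learner also works with bandit feedback (Theorem~\ref{thm:upper}).
\item Under the standard margin condition, gating turns regret $R$ into at most $\tilde O(R+R^{2/5}T^{1/5})$ for any learner that updates on a doubling schedule (Theorem~\ref{thm:margin}).
\item This is unimprovable. For linear rewards in dimension $d$, where the ordinary regret is $\tilde\Theta(d)$, the optimal gated regret is $\tilde\Theta(d+d^{2/5}T^{1/5})$. In fixed dimension, the margin exponent needed for polylogarithmic regret rises from $1$ to $2$ (Theorem~\ref{thm:linear}).
\item Not knowing the horizon has a polynomial cost. As $\alpha\to0$, the exponent $1/5$ rises to at least $1/4$ (Theorem~\ref{thm:anytime}).
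\end{itemize}

Throughout, $T\ge3$, $\alpha\le1/e$ and $L=\ln(1/\alpha)$. The uniform policy is $u$. The constants $c,C>0$ may change between lines. They depend only on $A$ and, where these appear, on the class parameters $\kappa,\beta$. A tilde also hides powers of $\ln T$.

\section{Background: A Single Gate}

Let $h$ be deployed, let $\pi\ll h$ be a candidate, and write $w=\pi(a;x)/h(a;x)$. Under $h$, the variable $(w-1)r$ has mean $V(\pi)-V(h)$. The gate of \cite{kmr} bets against the hypothesis that this mean is not positive. We only need its simplest form, with a constant bet $\lambda\in(0,1/2]$ and wealth
\[
K_n=\prod_{i=1}^n\bigl(1+\lambda(w_i-1)r_i\bigr).
\]
The procedure $\textsc{Gate}(\pi,n)$ runs $h$ for $n$ fresh rounds. It deploys $\pi$ if $K_n\ge T/\alpha$ and rejects it otherwise.

\begin{lemma}\label{lem:gate}
If $V(\pi)\le V(h)$, the gate deploys $\pi$ with probability at most $\alpha/T$. If $|w-1|\le A$ and
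\begin{equation}\label{eq:power}
n\lambda\bigl(V(\pi)-V(h)-4A\lambda\,\dist(h,\pi)\bigr)\ge L+3\ln T,
\end{equation}
it rejects $\pi$ with probability at most $T^{-2}$.
\end{lemma}

Proofs are collected in Appendix~\ref{app:proofs}. With the best $\lambda$, condition \eqref{eq:power} asks for a gain of roughly $\sqrt{L\,\dist(h,\pi)/n}+L/n$. Multiplied by $n$, the first term is the square root of $L$ times the churn.

\section{Gated Learning}

We define gating by its guarantee, so that our lower bounds cover every possible test.

\begin{definition}
A learner is \emph{$\alpha$-gated} if $h_1=u$ and, in every environment,
\[
\Pr\bigl(V(h_1)\le V(h_2)\le\dots\le V(h_T)\bigr)\ge1-\alpha .
\]
For a class $\M$ of environments, $G_\full$ and $G_\ban$ denote the infimum of $\sup_{\M}\E\,\Reg_T$ over $\alpha$-gated learners with the given feedback.
\end{definition}

Safety is required in every environment, but low regret only on $\M$. We compare this with a notion that involves no safety and refers to no environment outside $\M$.

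\begin{definition}
A \emph{doubling learner} works in phases $k=0,\dots,k_T=\lfloor\log_2T\rfloor$. In phase $k$ it picks a policy $g_k$ and plays it for $2^k$ rounds. It is \emph{$Q$-steady} on $\M$ if, in each environment of $\M$, with probability at least $1-1/T$,
\begin{equation}\label{eq:steady}
2^k\rho(g_k)\le Q\quad(k\ge0),\qquad 2^k\,\dist(g_{k-1},g_k)\le Q^2/L\quad(k\ge1).
\end{equation}
$S_\full$ and $S_\ban$ denote the infimum of the $Q\ge L$ for which such a learner exists with the given feedback.
\end{definition}

Call an environment \emph{noisy} if, given $x$, its rewards are independent Bernoulli variables with means in $[1/4,3/4]$.

\begin{theorem}\label{thm:main}
Let $\M$ be any class of noisy environments with $\rho(u)\ge\Delta>0$, and let $\alpha\le1/T$. Then
\[
\frac{c\,S_\full}{\ln^3T}-L\;\le\;G_\full\;\le\;\frac{C\ln^4T}{\Delta^2}\,S_\full,
\qquad
G_\full\;\le\;G_\ban\;\le\;\frac{C\ln^4T}{\Delta^2}\,S_\ban .
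\]
\end{theorem}

The lower bound rests on a speed limit that holds in each noisy environment separately. Let $\bar h_t=\E h_t$ be the deployed policy averaged over runs, and let $R_s=\E\,\Reg_s$. For functions of $(x,a)$ write $\langle\phi,\psi\rangle=\E_x\sum_a\phi\psi$, $\|\phi\|^2=\langle\phi,\phi\rangle$ and $\|\phi\|_1=\E_x\sum_a|\phi|$.

\begin{lemma}\label{lem:speed}
Fix an $\alpha$-gated learner with either feedback, and a noisy environment. For all $s<t\le T$ and every nonrandom $\phi$ with values in $[-1,1]$,
\begin{equation}\label{eq:speed}
\langle\phi,\bar h_t-\bar h_s\rangle\le \frac{CR_s}{s}\left(1+\|\phi\|\sqrt{t/L}\right)+2\alpha^{2/3}\|\phi\|_1 .
\end{equation}
If moreover $\alpha\le1/T$ and $t\le2s$, then
\begin{equation}\label{eq:l2}
\|\bar h_t-\bar h_s\|^2\le \frac{C(R_s+L)^2}{Ls}.
\end{equation}
\end{lemma}

The reason is that some environment, statistically close to the true one, penalizes movement in the direction $\phi$. The learner must be safe there too. It can therefore move only if it gains enough value at the same time, and a learner with small regret has little value left to gain.

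The lemma constrains only the average policy. An individual run may still change many decisions. To obtain a steady learner, we let several independent runs vote and abandon an action only when its share of the vote has dropped. The upper bounds come from the strategy we describe next.

\section{Main Deployment Strategy}\label{sec:strategy}

We are given a $Q$-steady learner and want to deploy its policies. There are three obstacles, which we remove in turn. The parameters are
\begin{equation}\label{eq:params}
B=\lceil\log_2(AT)\rceil+1,\qquad y=\frac{512ABQ}{\Delta^2},\qquad p_k=\frac{By}{2^k},\qquad \lambda=\frac{\Delta L}{32AQ}.
\end{equation}

\subsection{Paying with a Holdout}

The policy $g_k$ may be worse than $g_{k-1}$, or better by too little to detect. We therefore keep a fraction $p_k$ of the traffic on $u$, and deploy $p_ku+(1-p_k)g_k$. Each update is bundled with a reduction of this holdout. The reduction is a real gain, and it is large enough to carry the bundle through the gate. The holdout costs $\tilde O(y)$ regret per phase.

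\subsection{Keeping the Weights Bounded}

A direct switch to $g_k$ could have importance weights of order $A/p_k$. We switch in $B$ steps, doubling the share of $g_k$ each time. Let $\gamma_0=0$ and $\gamma_j=2^{j-B}$ for $1\le j\le B$. Define
\begin{gather*}
g_{k,j}=(1-\gamma_j)g_{k-1}+\gamma_jg_k,\qquad p_{k,j}=p_{k-1}-jy/2^k,\\
h_{k,j}=p_{k,j}\,u+(1-p_{k,j})\,g_{k,j}.
\end{gather*}
Then $p_{k,B}=p_k$, and the weights of $h_{k,j}$ relative to $h_{k,j-1}$ are at most $3$.

\subsection{Getting Started}

Let $k_0$ be the least $k$ with $p_k\le1/2$. Policies from earlier phases may be worse than $u$, so we never deploy them. We simulate those phases from uniform logs by rejection sampling \cite{replay}, keeping a round with probability $g_k(a;x)$. A fraction $1/A$ of the rounds is kept, and these are distributed as if $g_k$ had been played. If $k_0>k_T$ we simply deploy $u$ throughout. Algorithm~\ref{alg:main} puts the pieces together.

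\begin{algorithm}[h]
\caption{Gated deployment of a doubling learner}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} a doubling learner, $Q\ge L$, $\Delta\in(0,1]$, $T$, $\alpha$
\STATE Deploy $u$, simulate phases $0,\dots,k_0-1$, and receive $g_{k_0}$
\STATE $\textsc{Gate}\bigl(p_{k_0}u+(1-p_{k_0})g_{k_0},\,2^{k_0}\bigr)$
\FOR{$k=k_0+1,\dots,k_T$}
\STATE Run the current mixture until it has selected $g_{k-1}$ in $2^{k-1}$ rounds
\STATE Pass those rounds to the doubling learner and receive $g_k$
\FOR{$j=1,\dots,B$}
\STATE $\textsc{Gate}(h_{k,j},\,2^k)$
\ENDFOR
\ENDFOR
\STATE After a rejection, or after the last gate, keep the current policy until round $T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
With either feedback, Algorithm~\ref{alg:main} is $\alpha$-gated for every input. If the doubling learner is $Q$-steady on $\M$ and $\rho(u)\ge\Delta$ on $\M$, then
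\[
\sup_\M\E\,\Reg_T\le C\Delta^{-2}Q\ln^4T .
\]
\end{theorem}

Here $\M$ need not be noisy. A wrong value of $Q$ or $\Delta$ can stall the algorithm but cannot make it unsafe.

\section{Extensions}

\subsection{Margin Conditions}

Let $\gap(x)$ be the difference between the two largest values of $f(x,\cdot)$. The margin condition \cite{tsybakov} with exponent $\beta>0$ is
\begin{equation}\label{eq:margin}
\Pr(\gap(x)\le\epsilon)\le\kappa\,\epsilon^\beta\qquad\text{for all }\epsilon>0 .
\end{equation}
The standard case is $\beta=1$, which holds when the gap has a bounded density. Under \eqref{eq:margin}, good policies are close to one another, so low regret limits churn.

\begin{theorem}\label{thm:margin}
Suppose that \eqref{eq:margin} holds on $\M$ and $\alpha\ge1/T$. Suppose also that some doubling learner has regret at most $R\ge1$ with probability at least $1-1/T$ in each environment of $\M$. Then an $\alpha$-gated learner with the same feedback has
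\[
\sup_\M\E\,\Reg_T=\tilde O\Bigl(R+R^{\frac{1+\beta}{3+2\beta}}\,T^{\frac1{3+2\beta}}\Bigr).
\]
\end{theorem}

Gating thus costs only logarithmic factors when $R\ge T^{1/(2+\beta)}$. This is the rate of empirical risk minimization over a small policy class. A polynomial cost can arise only when a model lets us learn faster than that.

\subsection{Linear Rewards}

We use a $d$-dimensional version of the model of Goldenshluger and Zeevi \cite{gz13}. The class $\Lin(d,\beta)$ has two actions, contexts $x\in\mathbb R^d$ and means $f(x,a)=\theta_a^\top x$. It satisfies \eqref{eq:margin} and the following diversity condition. Let $U_a$ be the set of contexts where $a$ is optimal and $\gap(x)\ge1/\kappa$. Then $\Sigma_a=\E[xx^\top\I(x\in U_a)]$ is invertible and
\[
x^\top\Sigma_a^{-1}x\le\kappa d\quad\text{almost surely, for }a=1,2.
\]
We fix $\kappa\ge1024$ and $0<\beta\le2$, and take $d\le T$ even. Define
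\[
\Psi=d+d^{\frac{1+\beta}2}\,T^{\frac{1-\beta}2}+d^{\frac{1+\beta}{4+\beta}}\,T^{\frac{2-\beta}{4+\beta}} .
\]
The first two terms are the rate without a gate. The third is the price of the gate.

\begin{theorem}\label{thm:linear}
On $\Lin(d,\beta)$, if $\alpha\ge1/T$ then $G_\ban=\tilde O(\Psi)$. Conversely, for every integer $J\ge1$ with $16J\alpha^{2/3}\le1$,
\[
G_\ban\;\ge\;G_\full\;\ge\;\frac cJ\;T^{-1/(2^{J+1}-2)}\;\Psi .
\]
Hence both are $\tilde\Theta(\Psi)$ whenever $1/T\le\alpha\le\bigl(16\lceil\log_2\log_2(2T)\rceil\bigr)^{-3/2}$.
\end{theorem}

The lower bound does not depend on $\alpha$ vanishing. For $d=2$, $\beta=1$ and $\alpha=0.001$, taking $J=6$ gives regret at least $cT^{0.19}$.

The exponent $1/5$ can be read off the example in the introduction. Passing the gate at time $t$ takes a holdout of size $t^{-3/4}$, so updating until time $n$ costs $n^{1/4}$. Never updating again costs $T/n$. The two balance at $n=T^{4/5}$. The optimal learner therefore keeps a holdout that it knows to be inferior, and stops retraining long before the horizon.

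\subsection{Unknown Horizon}

The time at which retraining stops depends on $T$. A doubling trick cannot remove this dependence, because a gated learner cannot take back a holdout once it has released it.

\begin{theorem}\label{thm:anytime}
For $0<\beta<2$ and $0\le\nu<(2-\beta)/4$ there is an $\alpha>0$ such that no learner that is $\alpha$-gated for every horizon has $\sup_{\Lin(2,\beta)}\E\,\Reg_t=O(t^\nu)$.
\end{theorem}

\section{Related Work}

Testing a policy off-policy before deployment, and doing so repeatedly, goes back at least to high-confidence policy improvement \cite{thomas}. The betting gate is from \cite{kmr}, and \cite{ws} extends it to adaptive logging and unbounded weights. Wang \cite{wang} finds the instance-optimal number of samples for one certificate. These works do not determine the regret of a system that must keep producing certificates.

Conservative policy iteration \cite{cpi} obtains monotone improvement through mixture updates. Conservative bandits and their stage-wise variants \cite{wu,moradipari,stepmix} compare the learner with a fixed baseline, and several of them also mix with that baseline. Lansdell et al.\ \cite{lansdell} update a linear bandit policy only when the update is justified, using the linear model itself. Our constraint is relative to the latest policy and must hold outside the model.

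In supervised learning, Bousquet et al.\ \cite{bousquet} make any classifier monotone in expectation, at an additive cost of roughly $t^{-1/2}$. They withdraw a deliberate randomization over time, which is the role our holdout plays. Mhammedi \cite{mhammedi} obtains monotonicity with high probability while keeping the fast rates available under a Bernstein condition. Those rates correspond to $R=T^{1/(2+\beta)}$ in Theorem~\ref{thm:margin}. Theorem~\ref{thm:linear} shows that the faster rates of linear models \cite{gz09,gz13,bastani} cannot be kept.

The term churn is from \cite{churn}, where it is treated as a practical nuisance to be reduced. Our proofs use standard tools: change of measure \cite{lai}, Assouad's hypercube, and voting over independent runs as in bagging \cite{breiman}. The greedy least squares analysis follows \cite{gz13,bastani}. To our knowledge, the speed limit, the equivalence with churn and the resulting rates are new.

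\section{Conclusions}

An assumption-free gate charges a learner for each update according to how many decisions it changes. This determines the optimal gated regret for general model classes under full feedback, and for linear models under bandit feedback. Several questions remain. For general bandit classes our bounds need not meet, since $S_\ban$ can exceed $S_\full$. We have not optimized the logarithmic factors or the dependence on $\Delta$. We also have not determined the exact exponent when $\alpha$ is fixed or the horizon is unknown.

\appendix
\section{Proofs}\label{app:proofs}

A bandit learner is a full-feedback learner that ignores some rewards. Hence $G_\full\le G_\ban$, and we prove all lower bounds for full feedback.

\subsection{Main Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
We may assume $\|\phi\|>0$. Let $P$ be the given environment. For $\eta\in(0,1/8]$, let $P'$ have the same context distribution and independent Bernoulli rewards with means $f-\eta\phi\in[1/8,7/8]$. Values in $P'$ are $V'(h)=V(h)-\eta\langle\phi,h\rangle$.

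Given $x$, the likelihood ratio of $P$ to $P'$ for the reward of action $a$ is $1+\xi$, where $\E'\xi=0$ and $|\xi|\le8\eta|\phi(x,a)|\le1$. Therefore
\[
\E'(1+\xi)^4\le1+11\,\E'\xi^2\le1+704\,\eta^2\phi(x,a)^2 .
\]
Multiply over the $A$ actions, average over $x$, and multiply over rounds. The likelihood ratio $\Lambda$ of the first $t$ rounds then satisfies $\E'\Lambda^4\le\exp(Ct\eta^2\|\phi\|^2)$. Take
\[
\eta=c\min\bigl\{1,\ \sqrt{L/t}\,/\,\|\phi\|\bigr\},
\]
with $c\le1/8$ small enough that $\E'\Lambda^4\le e^{L/3}$.

Let $E=\{V'(h_t)<V'(h_s)\}$. The learner is gated in $P'$, so $P'(E)\le\alpha$. By H\"older's inequality,
\[
P(E)\le P'(E)^{3/4}(\E'\Lambda^4)^{1/4}\le\alpha^{3/4-1/12}=\alpha^{2/3}.
\]
Let $F$ be the event that $V(h_1),\dots,V(h_T)$ is not nondecreasing, so that $P(F)\le\alpha$. Outside $E\cup F$,
\[
\eta\langle\phi,h_t-h_s\rangle\le V(h_t)-V(h_s)\le\rho(h_s)\le\Reg_s/s .
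\]
On $E\cup F$ we use $\langle\phi,h_t-h_s\rangle\le\|\phi\|_1$. Taking expectations under $P$ gives \eqref{eq:speed}.

For \eqref{eq:l2}, take $\phi=\bar h_t-\bar h_s$, which is nonrandom, and put $v=\|\phi\|$. Since $\|\phi\|_1\le\sqrt A\,v$,
\[
v^2\le\frac{CR_s}{s}+Cv\left(\frac{R_s}{\sqrt{sL}}+T^{-2/3}\right).
\]
An inequality $v^2\le a+bv$ implies $v^2\le2a+b^2$. Thus $v^2\le C(R_s+R_s^2/L+1)/s$, and \eqref{eq:l2} follows because $L\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gate}}

\begin{proof}
Let $Y=(w-1)r\ge-1$ and $\mu=\E Y=V(\pi)-V(h)$. If $\mu\le0$, then $\E K_n\le1$, and Markov's inequality gives the first claim.

For the second, $\E Y^2\le A\,\E|w-1|=2A\,\dist(h,\pi)$. Also $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$. Hence
\[
\Pr(K_n<T/\alpha)\le\frac T\alpha\,\E K_n^{-1}\le\frac T\alpha\exp\bigl(-n\lambda\mu+4An\lambda^2\dist(h,\pi)\bigr)\le T^{-2}.\qedhere
\]
\end{proof}

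\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{Safety.} The deployed policy changes only through a gate. Each gate uses fresh data, and its incumbent gives every action positive probability. At most $T$ gates are run. Lemma~\ref{lem:gate} and a union bound show that the learner is $\alpha$-gated.

\emph{Parameters.} From \eqref{eq:params} and $Q\ge L$,
\begin{equation}\label{eq:facts}
4A\lambda\le\frac\Delta8,\qquad \frac{4A\lambda Q^2}{L}\le Q,\qquad \frac{\lambda y\Delta}{4}=4BL\ge L+3\ln T .
\end{equation}
Also $2By\le2^{k_0}<4By$. If $k_0>k_T$, then $T<4By$ and the regret bound is trivial. So assume $k_0\le k_T$.

The rounds passed to the doubling learner in phase $k$ are iid draws under $g_k$. Its run is thus an initial segment of an ordinary run, and it violates \eqref{eq:steady} with probability at most $1/T$. We check that, until such a violation, every gate meets the conditions of Lemma~\ref{lem:gate}. For $k\ge k_0$ we have $\rho(g_k)\le Q/(2By)\le\Delta/2$, so
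\begin{equation}\label{eq:adv}
V(g_k)-V(u)\ge\Delta/2 .
\end{equation}

\emph{The first gate.} Here $0\le w\le A$ and $n=2^{k_0}\ge2y$. The gain is at least $\Delta/4$ by \eqref{eq:adv}. The left side of \eqref{eq:power} is at least $2y\lambda(\Delta/4-\Delta/8)=\lambda y\Delta/4$, which suffices by \eqref{eq:facts}.

\emph{Weights in later gates.} We have $p_{k,j-1}\le1/2$ and $y/2^k\le1/4$, so $1-p_{k,j}\le\frac32(1-p_{k,j-1})$. For $j\ge2$ we have $g_{k,j}\le2g_{k,j-1}$ pointwise, and hence $h_{k,j}\le3h_{k,j-1}$. For $j=1$, use $g_{k,1}\le g_{k,0}+\gamma_1$ and
\[
\gamma_1\le\frac1{AT}\le\frac{p_{k,0}}A\le h_{k,0}
\]
to get $h_{k,1}\le\frac32h_{k,0}+h_{k,0}$. In both cases $|w-1|\le2\le A$.

\emph{Gain in later gates.} With $n=2^k$,
\[
h_{k,j}-h_{k,j-1}=\frac yn\,(g_{k,j}-u)+(1-p_{k,j-1})(\gamma_j-\gamma_{j-1})(g_k-g_{k-1}).
\]
By \eqref{eq:steady}, \eqref{eq:adv} and $V(g_k)-V(g_{k-1})\ge-\rho(g_k)$,
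\[
n\bigl(V(h_{k,j})-V(h_{k,j-1})\bigr)\ge\frac{y\Delta}2-Q,\qquad n\,\dist(h_{k,j-1},h_{k,j})\le y+\frac{Q^2}L .
\]
By \eqref{eq:facts}, the left side of \eqref{eq:power} is at least $\lambda(3y\Delta/8-2Q)\ge\lambda y\Delta/4$, which again suffices.

\emph{Regret.} The probability of a violation of \eqref{eq:steady} or a rejection is therefore at most $2/T$. These events contribute at most $2$ to the expected regret. It remains to bound the regret before either occurs.

The simulation and the first gate take at most $(A+1)2^{k_0}\le CBy$ rounds in expectation. Iteration $k$ of the loop takes at most $(B+1)2^k$ rounds in expectation. Each of these has regret at most $p_{k-1}+Q/2^{k-1}\le4By/2^k$. There are at most $B$ iterations. After the loop, fewer than $2^{k_T+1}$ rounds remain, each with regret at most $2By/2^{k_T}$. The total is at most $CB^3y\le C\Delta^{-2}Q\ln^4T$.
\end{proof}

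\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bound, take an $\alpha$-gated learner and let $R=\sup_\M\E\,\Reg_T$. We build a full-feedback doubling learner that is $C(R+L)\ln^3T$-steady.

\emph{Construction.} Let $\zeta=1/(2A(k_T+1))$. Let $N$ be the least power of two with
\[
N\ge8\zeta^{-2}\ln\bigl(2A(k_T+1)T^2\bigr),
\]
so that $\zeta^{-2}\le N\le C\ln^3T$. Deal the observed rounds in turn to $N$ independent copies of the gated learner. With full feedback, the copies can be run without deploying their policies.

Put $s_k=\max(1,2^k/N)$. Before phase $k$ there are $2^k-1$ rounds, so every copy has received at least $s_k-1$ of them. Let $\hat h_k$ be the average of the copies' policies $h_{s_k}$.

The policies $g_k$ are deterministic. Let $g_0$ be any constant action, and define thresholds $\tau_k=1/A-k\zeta\ge1/(2A)$. For $k\ge1$ set
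\[
g_k(x)=\begin{cases}g_{k-1}(x)&\text{if }\hat h_k(g_{k-1}(x);x)\ge\tau_k,\\ \arg\max_a\hat h_k(a;x)&\text{otherwise.}\end{cases}
\]
Since $\hat h_0=u$ and the largest share is always at least $1/A$,
\begin{equation}\label{eq:share}
\hat h_k(g_k(x);x)\ge\tau_k\qquad\text{for all }k\text{ and }x .
\end{equation}

\emph{Accuracy of the vote.} Fix an environment in $\M$. Call $x$ \emph{good} if $|\hat h_k(a;x)-\bar h_{s_k}(a;x)|\le\zeta/4$ for all $a$ and $k$. By Hoeffding's inequality, a fixed $x$ fails to be good with probability at most $2A(k_T+1)e^{-N\zeta^2/8}\le T^{-2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-1/T$ the good contexts have mass at least $1-1/T$. We work on this event.

\emph{Suboptimality.} For good $x$, \eqref{eq:share} gives $\bar h_{s_k}(g_k(x);x)\ge1/(4A)$. So at $x$ the policy $g_k$ loses at most $4A$ times what $\bar h_{s_k}$ loses. Gating gives $\rho(\bar h_s)=\E\rho(h_s)\le R/s+\alpha$. Therefore
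\[
\rho(g_k)\le4A\Bigl(\frac R{s_k}+\alpha\Bigr)+\frac1T\le\frac{CN(R+1)}{2^k}.
\]

\emph{Churn.} Suppose $x$ is good and $g_k(x)\ne a=g_{k-1}(x)$. Then $\hat h_{k-1}(a;x)\ge\tau_{k-1}$ and $\hat h_k(a;x)<\tau_{k-1}-\zeta$. Hence $\bar h_{s_{k-1}}(a;x)-\bar h_{s_k}(a;x)\ge\zeta/2$. Since $s_{k-1}\le s_k\le2s_{k-1}$, Markov's inequality and \eqref{eq:l2} give
\[
\dist(g_{k-1},g_k)\le\frac4{\zeta^2}\|\bar h_{s_k}-\bar h_{s_{k-1}}\|^2+\frac1T\le\frac{CN^2(R+L)^2}{L\,2^k}.
\]
Thus \eqref{eq:steady} holds with $Q=CN(R+L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}

\begin{proof}
By \eqref{eq:margin}, the gap exceeds $(2\kappa)^{-1/\beta}$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:Delta}
\rho(u)\ge(2\kappa)^{-1/\beta}/4 .
\end{equation}
The optimal policy $\pi^*$ is almost surely unique. For any $g$ and $\epsilon>0$ we have $\dist(g,\pi^*)\le\kappa\epsilon^\beta+\rho(g)/\epsilon$. Optimizing over $\epsilon$ gives $\dist(g,\pi^*)\le C\rho(g)^{\beta/(1+\beta)}$.

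Let $Q_0=R+R^{(1+\beta)/(3+2\beta)}T^{1/(3+2\beta)}$. We may assume $Q_0\le T$. Let $k_*$ be the largest $k$ with $2^k\le TR/Q_0$, and modify the learner so that $g_k=g_{k_*}$ for $k>k_*$. With probability at least $1-1/T$ we have $\rho(g_k)\le R/2^k$ for all $k\le k_*$.

On this event, phases $k>k_*$ have no churn and satisfy $2^k\rho(g_k)\le TR/2^{k_*}\le2Q_0$. For $1\le k\le k_*$, the triangle inequality through $\pi^*$ gives
\[
2^k\dist(g_{k-1},g_k)\le CR\,(2^k/R)^{\frac1{1+\beta}}\le CR\,(T/Q_0)^{\frac1{1+\beta}}\le CQ_0^2 .
\]
The last step uses $Q_0^{3+2\beta}\ge R^{1+\beta}T$. The modified learner is therefore $CLQ_0$-steady. Since $L\le\ln T$, Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $\delta_*=\max\{(d/T)^{1/2},\,(d/T^2)^{1/(4+\beta)}\}\le1$. Then $\Psi$ is within a factor of two of $d+T\delta_*^{1+\beta}$. Moreover
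\begin{equation}\label{eq:balance}
d\,\delta_*^{\beta-2}\le\bigl(T\delta_*^{1+\beta}\bigr)^2,\quad\text{with equality if }\delta_*>(d/T)^{1/2}.
\end{equation}

\begin{proof}[Proof of the upper bound]
Let $\delta_k=C_1\sqrt{d\ln T/2^k}$ for a large constant $C_1$. While $\delta_k\ge1/(2\kappa)$, take $g_k=u$. Afterwards, let $g_k$ be greedy for the least squares estimates $\hat\theta_a$ computed from the $n=2^{k-1}$ rounds of phase $k-1$.

We claim that, with probability at least $1-1/T$, every greedy phase satisfies
\begin{equation}\label{eq:ols}
\max_a|(\hat\theta_a-\theta_a)^\top x|\le\delta_k\quad\text{outside a set of contexts of mass at most }\frac1{2\kappa T}.
\end{equation}
Suppose $g_{k-1}$ is uniform or satisfies \eqref{eq:ols}. In the second case it plays $a$ on $U_a$ outside the exceptional set. Since $xx^\top\preceq\kappa d\,\Sigma_a$ and $d\le T$, both cases give $\E[xx^\top\I(a\text{ is played})]\succeq\Sigma_a/2$.

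We use the matrix Chernoff bound \cite{tropp}. For independent $d\times d$ matrices $0\preceq X_i\preceq bI$ with $\sum_i\E X_i\succeq\mu I$, it states that $\sum_iX_i\succeq\mu I/2$ except with probability $de^{-\mu/(8b)}$. Apply it after whitening by $\Sigma_a$. The Gram matrix $\Gamma_a$ of action $a$ then satisfies $\Gamma_a\succeq n\Sigma_a/4$, except with probability $de^{-n/(16\kappa d)}$.

Condition on such contexts and actions, and fix $x$. The error $(\hat\theta_a-\theta_a)^\top x$ is a weighted sum of independent centered rewards. Its squared weights sum to $x^\top\Gamma_a^{-1}x\le4\kappa d/n$. By Hoeffding's inequality, its absolute value exceeds $\delta_k$ with probability at most $2T^{-C_1^2/(4\kappa)}$.

In a greedy phase $n\ge2\kappa^2C_1^2d\ln T$. For large $C_1$, Fubini's theorem and Markov's inequality thus give \eqref{eq:ols} except with probability $T^{-2}$. The claim follows by induction and a union bound.

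Outside the exceptional set, $g_k$ is optimal wherever $\gap(x)>2\delta_k$. By \eqref{eq:margin},
\[
\rho(g_k)\le C\min(1,\delta_k)^{1+\beta}+1/T,\qquad \dist(g_k,\pi^*)\le C\min(1,\delta_k)^\beta+1/T .
\]
These bounds hold trivially in the uniform phases.

Now freeze the policy after the last phase with $2^k\le d/\delta_*^2$. This bound lies in $[d,T]$. Every phase then has $2^k\rho(g_k)=\tilde O(d+T\delta_*^{1+\beta})$. Since $\beta\le2$, every phase also has $2^k\dist(g_{k-1},g_k)=\tilde O(d\delta_*^{\beta-2})$. By \eqref{eq:balance} and $L\le\ln T$, the learner is $\tilde O(\Psi)$-steady. Apply Theorem~\ref{thm:upper} with \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of the lower bound]
\emph{Environments.} Fix $\delta\in(0,1/32]$, and put $b=d/2$ and $m=\delta^\beta/2$. The context is $x=e_i\otimes(1,z)\in\mathbb R^d$, with $i$ uniform on $\{1,\dots,b\}$. Independently, $z=0$ with probability $m$, and otherwise $z$ is uniform on $\{\pm\frac12,\pm1\}$. For $\sigma\in\{\pm1\}^b$, the rewards are independent Bernoulli variables with means
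\[
f(x,1)=\tfrac12,\qquad f(x,2)=\tfrac12+\tfrac z8+\sigma_i\delta .
\]
These environments are noisy and linear. The gap is $\delta$ when $z=0$ and at least $1/32$ otherwise, so \eqref{eq:margin} holds with $\kappa\ge1024$.

For diversity, $U_2$ contains the contexts with $z\in\{\frac12,1\}$, each of mass at least $1/(8b)$. We have $(1,z)=(2-2z)(1,\frac12)+(2z-1)(1,1)$, and the squared coefficients sum to at most $25$. Hence $x^\top\Sigma_2^{-1}x\le200b\le\kappa d$. Action $1$ is symmetric.

\emph{What can be known early.} Fix an $\alpha$-gated learner, and let $R$ be its worst-case expected regret on $\Lin(d,\beta)$. In environment $\sigma$, let $\phi(x,a)$ indicate that $z=0$ and $a$ is optimal. Then $\|\phi\|^2=\|\phi\|_1=m$. Let $Z_s(\sigma)=\langle\phi,\bar h_s\rangle/m$ be the probability that $h_s$ acts optimally given $z=0$.

Put $t=\lceil b/(176\delta^2)\rceil$. If $\sigma$ and $\sigma'$ differ only in coordinate $i$, the KL divergence of one round is at most $(2\delta)^2/(\frac3{16}b)\le22\delta^2/b$. By Pinsker's inequality, the first $t-1$ rounds have total variation distance at most $1/4$. The two environments have opposite optimal actions at $(i,0)$. Averaging over $i$ and $\sigma$ gives
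\begin{equation}\label{eq:assouad}
2^{-b}\sum_\sigma Z_s(\sigma)\le\frac58\qquad\text{for all }s\le\min(t,T).
\end{equation}
In particular $R\ge\frac38\min(t,T)\,m\delta$. Taking $\delta=1/32$ gives $R\ge cd$.

From now on take $\delta=\delta_*/32$. If $t\ge T$, the same inequality gives $R\ge cT\delta_*^{1+\beta}$, and we are done. This case includes $\delta_*=(d/T)^{1/2}$. So assume $t<T$, in which case \eqref{eq:balance} is an equality.

\emph{The cost of not updating.} When the values are nondecreasing,
\[
\Reg_T\ge T\rho(h_T)\ge T\delta\bigl(m-\langle\phi,h_T\rangle\bigr).
\]
So in every environment $\sigma$,
\begin{equation}\label{eq:stuck}
\E\,\Reg_T\ge Tm\delta\bigl(1-Z_T(\sigma)-\alpha\bigr).
\end{equation}
The hypothesis on $J$ implies $\alpha\le1/64$. If some $\sigma$ has $Z_T(\sigma)\le7/8$, then $R\ge Tm\delta/16$, and we are done.

\emph{The cost of updating.} Otherwise, by \eqref{eq:assouad}, some $\sigma$ has $Z_T-Z_t\ge1/4$. Let $q=\lceil T^{1/(2^J-1)}\rceil$ and $t_j=\min(T,\,tq^{2^j-1})$, so that $t_0=t$ and $t_J=T$. Whenever $t_j<T$, we have $\sqrt{t_{j+1}}/t_j\le\sqrt{q/t}$. Also $tm\ge d\delta^{\beta-2}/704\ge c$, so $1/t_j\le C\sqrt{m/t}$.

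Apply \eqref{eq:speed} to each pair $t_j<t_{j+1}$, using $R_{t_j}\le R$ and $L\ge1$. Summing gives
\[
\frac m4\le CJR\sqrt{\frac{mq}t}+2J\alpha^{2/3}m .
\]
The last term is at most $m/8$. By the equality in \eqref{eq:balance},
\[
R\ge\frac cJ\sqrt{\frac{tm}q}\ge\frac c{J\sqrt q}\sqrt{d\,\delta_*^{\beta-2}}=\frac c{J\sqrt q}\,T\delta_*^{1+\beta}.
\]
Since $q\le2T^{1/(2^J-1)}$, this and $R\ge cd$ prove the lower bound. For the last statement of the theorem, take $J=\lceil\log_2\log_2(2T)\rceil$, for which $T^{1/(2^J-1)}\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anytime}}

\begin{proof}
Choose $\epsilon>0$ with $\nu+\epsilon/2<(2-\beta)/4$. Choose $J$ with $(1+\epsilon)^J\ge4$, and $\alpha$ with $16J\alpha^{2/3}\le1$. Suppose an $\alpha$-gated learner has $R_s=O(s^\nu)$ uniformly on $\Lin(2,\beta)$.

Use the environments of the previous proof with $b=1$, and let $\delta\to0$. Then $t\asymp\delta^{-2}$ and $m\asymp t^{-\beta/2}$. Set $t_j=\lceil t^{(1+\epsilon)^j}\rceil$ and $T=t_J\ge t^4$.

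We have $T^{\nu-1}\le t^{-2}=o(m\delta)$. So \eqref{eq:stuck} gives $Z_T(\sigma)\ge7/8$ for both signs once $\delta$ is small. By \eqref{eq:assouad}, one sign has $Z_T-Z_t\ge1/4$. Summing \eqref{eq:speed} along the $t_j$ gives
\[
\frac m4\le O\bigl(\sqrt m\;t^{\nu-1/2+\epsilon/2}\bigr)+\frac m8 .
\]
The first term on the right is $o(m)$, because $\nu-1/2+\epsilon/2<-\beta/4$. This is a contradiction.
\end{proof}

\end{document}
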